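# On the Trade-off Between Horizontal and Vertical Data Movement in the Parallel Execution of Computational DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel computer moves data horizontally, between nodes, and vertically, between the main memory and the cache of each node. Elango, Rastello, Pouchet, Ramanujam and Sadayappan introduced a pebble game that records both costs, and bounded each one separately. We determine how much separate bounds can miss, even when both are exact.

We use their game with $P$ nodes, one cache of $S$ words per node, unbounded main memories and no recomputation. Costs are summed over the nodes, and $P$ and $S$ exceed absolute constants. Among load-balanced schedules of any computational DAG, the horizontal cost can be minimized while the vertical cost stays within $10S$ times its minimum. A batch of conjugate gradient (CG) solves on a one-dimensional grid requires a factor $\Omega(S)$. If a remote word costs as much as $\omega\ge1$ local words, the separate optima underestimate the joint optimum by a worst-case factor $\Theta(\min(\omega,S))$. Among schedules with speedup at least $P/2$, this factor is $\Theta(\omega)$.

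For CG with several right-hand sides at linear speedup, we reduce the trade-off to a partitioning problem on the matrix. The reduction is tight up to constant factors for every stored matrix with a connected graph, provided that sums may be reordered, a vector is at least twice as large as the combined caches, and each iteration has at least $P^2$ matrix products in total.

## 1 Introduction

The speed of many parallel programs is set by two bandwidths: that of the network, and that of the memory system within a node. To decide whether an algorithm can run near peak speed on a machine, one needs to know which combinations of the two suffice.

Elango et al. [1] extended the red-blue pebble game of Hong and Kung [2] to model both resources. For a computational directed acyclic graph (CDAG), they bound the *horizontal* and the *vertical* data movement, and compare each with the corresponding balance parameter of the machine. Each bound can be sharpened until it equals the true minimum. However, the two minima may belong to different schedules. A machine may then satisfy both requirements and still be unable to run any one schedule efficiently.

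This paper studies that gap in the two-level game of Section 2, which forbids recomputation. Its contributions are as follows.

- **A bound for all CDAGs.** Under a load-balance constraint, minimizing horizontal movement raises vertical movement by a factor of at most $10S$, regardless of the number of nodes (Corollary 1).
- **A matching example.** CG on a one-dimensional grid, a case of the solver analyzed in [1], requires a factor $\Omega(S)$ once $P$ and $S$ exceed absolute constants (Corollary 4).
- **The effect of a deadline.** If a speedup of even 5 is required, no function of $S$ and $P$ bounds this factor (Theorem 3).
- **A joint lower bound for CG with any stored matrix.** At linear speedup, horizontal movement is governed by an effective memory size: the cache size plus the vertical traffic per node per iteration (Theorem 4). Under the conditions of Corollary 3, static schedules attain this bound. For dense matrices it gives an explicit trade-off curve (Theorem 8).

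## 2 Background

### 2.1 Computational Model

A CDAG is a finite directed acyclic graph. Vertices without predecessors are *inputs*. The other vertices are *operations*, and $W$ denotes their number. Some operations are designated as *outputs*, including all those without successors. We assume that $S$ exceeds every in-degree.

### 2.2 The Parallel Pebble Game

We use the parallel red-blue-white game of [1] with two storage levels, and describe it in terms of values rather than pebbles.

**Definition 1 (Two-level parallel game).** Each of $P$ nodes has an unbounded main memory and a cache holding at most $S$ values. All are initially empty. A game is a sequence of the following moves, each made by one node.

- **Read:** put an input in its main memory.
- **Remote get:** copy a value from another main memory to its own.
- **Load / Store:** copy a value from its main memory to its cache, or the reverse.
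- **Fire:** put an operation in its cache, provided that all the predecessors are there and no node has fired the operation before.
- **Delete:** remove a value from its cache.

At the end, every operation must have been fired and every output stored. The *horizontal cost* $H$ is the number of remote gets. The *vertical cost* $V$ is the number of loads and stores.

As in [1], reading an input is not a remote get. Our costs are totals, so a lower bound for the busiest node follows on dividing by $P$.

The *placement* $\pi$ of a game maps each operation to the node that fires it. Let $H(\pi)$ count the pairs $(u,q)$ such that $u$ is an operation, $q\ne\pi(u)$, and some successor of $u$ is placed on $q$.

A *step* is a block of consecutive moves in which each node fires at most once and no firing uses a value fired in the same block. The *length* $\tau$ of a game is the least number of steps into which it can be cut. Its *speedup* is $W/\tau\le P$.

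**Lemma 1 (Remote gets).** A game with placement $\pi$ has $H\ge H(\pi)$. By changing only its reads and remote gets, one can ensure that $H\le V$.

*Proof.* Each pair counted by $H(\pi)$ needs its own remote get. For the second claim, remove all remote gets. Whenever a load finds its value missing from main memory, insert a read or a remote get from the node that fired the value. That node must already have stored it. ∎

### 2.3 Segments

Following [2], cut the moves of each node into *segments*, ending one after every $S$-th load or store. A *source* of a segment is a value that is in the cache at its start or is loaded during it. An operation *escapes* if it is an output or has a successor fired in a different segment.

**Lemma 2 (Segments).** Each segment has at most $2S$ sources. There are at most $2V$ pairs consisting of a segment and one of its sources. At most $2V$ operations escape.

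*Proof.* A segment starts with at most $S$ cached values and loads at most $S$ more. A node's first segment starts with an empty cache. For any later segment, charge the initial cache contents to the $S$ loads and stores of the preceding one. This proves the first two claims.

An escaping operation is stored during its segment or is cached at the end of it. In the node's last segment it must be stored. Hence each segment has at most twice as many escaping operations as loads and stores. ∎

## 3 Combining Horizontal and Vertical Optima

Fix a CDAG and a class of admissible games, such as those that balance the load. Let $H^*$ and $V^*$ be the minima of $H$ and $V$ over the class. If a remote get costs as much as $\omega\ge1$ loads, the joint optimum is

$$C_\omega=\min\,(V+\omega H).$$

Separate lower bounds can certify at most $V^*+\omega H^*$. We want to know how much larger $C_\omega$ can be.

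### 3.1 Changing the Placement of a Game

Suppose we take a game with small vertical cost and impose a placement with small horizontal cost. Two things can go wrong. One cache may have to do the work of many, swapping its contents each time it changes roles. Also, a value that was loaded once may now be needed by many nodes. These effects suggest losses of $S$ and $P$ respectively. The next theorem shows that the combined loss is only $O(S)$.

**Theorem 1 (Change of placement).** Let $G$ be a game with vertical cost $V$, and let $\pi$ be any placement. There is a game with placement $\pi$, horizontal cost exactly $H(\pi)$, and vertical cost at most

$$6SV+(3S+1)H(\pi).$$

*Proof.* Group the operations into *cells*: two operations share a cell if $G$ fires them in the same segment and $\pi$ places them on the same node. Call an operation *terminal* if it is an output or has a successor outside its cell. A terminal operation escapes or has a successor that $\pi$ places elsewhere. By Lemma 2, there are at most $2V+H(\pi)$ of them.

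List each cell in the firing order of $G$. Its last operation is terminal. Cut the list after every terminal operation, and call the resulting lists *pieces*. There are at most $2V+H(\pi)$ pieces.

We execute the pieces one at a time, in the order in which $G$ fires their last operations. To see that this respects dependences, take an edge $u\to u'$ between different pieces. If both lie in one cell, the piece of $u$ comes first. Otherwise $u$ is terminal, so it ends its piece, and it precedes the last operation of the piece of $u'$.

We maintain the following invariant: once a piece has been executed, each of its operations that is an output or has a successor outside the piece has been stored.

Consider a piece $K$ that $G$ fires on node $q$ and that $\pi$ places on $q'$. Let $I$ be the sequence of moves of $q$ from the first firing in $K$ through the last. Let $R$ consist of $K$ and its immediate predecessors. Node $q'$ first brings any missing values of $R\setminus K$ into its main memory, which the invariant makes possible. It then follows $I$, keeping in its cache exactly the values of $R$ that $q$ has cached:

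1. It loads the values of $R$ that are cached at the start of $I$.
2. It copies the loads and deletions of values in $R$, and the firings and stores of values in $K$. If $q$ reloads a value of $K$, then $q$ stored it earlier in $I$, and so did $q'$.
3. When $q$ fires a value $u\in R\setminus K$, node $q'$ loads $u$ instead.
4. At the end, it stores the contents of its cache and empties it.

The last operation of $K$ is stored in item 4. Any other operation of $K$ is not terminal. If it is needed outside $K$, then $q$ uses it after $I$, so it was stored during $I$ or is cached at the end of $I$. This proves the invariant.

Items 1, 2 and 4 cost at most $S$ each, since $I$ lies within one segment. In item 3, $u$ is fired between two members of $K$ in the same segment, so $\pi(u)\ne q'$. Thus $(u,q')$ is counted by $H(\pi)$. This pair arises in item 3 for only one piece, because the pieces of a cell have disjoint intervals $I$.

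The vertical cost is therefore at most $3S(2V+H(\pi))+H(\pi)$. The remote gets are exactly the pairs counted by $H(\pi)$. ∎

**Corollary 1 (Constraints on the placement).** Suppose that admissibility depends only on the placement, as load balance does. Then some admissible game has $H=H^*$ and $V\le10SV^*$. Moreover,

$$C_\omega\le10\min(\omega,S)\,(V^*+\omega H^*).$$

*Proof.* By Lemma 1, some admissible game has $H\le V=V^*$. Hence $H^*\le V^*$ and $C_\omega\le2\omega V^*$. Apply Theorem 1 to this game and to the placement of a game attaining $H^*$. The result has $H=H^*$ and $V\le(9S+1)V^*$. ∎

Section 5.1 shows that both bounds are tight up to constants. The next result shows that the conflict disappears, up to a constant, if out-degrees are bounded and each node is given the combined cache capacity.

**Theorem 2 (Enlarged caches).** In Theorem 1, let all out-degrees be at most $\Delta$, and let the new game use caches of size $PS$. Its vertical cost can then be made at most $\min(\Delta,P)V+2H(\pi)$.

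*Proof.* Follow $G$ move by move. Each node caches the values that have a successor placed on it and are currently in some cache of $G$. A load in $G$ is thus repeated by at most $\min(\Delta,P)$ nodes.

When $G$ fires $u$, node $\pi(u)$ fires it. It stores $u$ if $G$ ever does so or if another node needs $u$. Each such node then fetches and loads $u$. Beyond the stores of $G$, this costs at most $2H(\pi)$ loads and stores. ∎

### 3.2 Games with a Deadline

The game built in Theorem 1 may have little parallelism, even if its load is balanced. This cannot be avoided.

**Theorem 3 (Deadline).** Let $P\ge10$, $S\ge3$ and $\ell\ge\max(P,S)$, and let $M$ be a multiple of $P$. There is a CDAG with in-degrees and out-degrees at most 2 such that:

1. some game has speedup at least $P/2$ and $V\le5PM$;
2. some game has speedup at least $P/2$ and $H=P-1$;
3. every game with speedup $\gamma\ge5$ has $H\ge\gamma M/40$ or $V\ge\ell PM/24$.

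*Proof.* The CDAG has $M$ stages. For each $1\le i\le P$, a stage contains vertices $f_i$ and $z_i$, a directed path $a_{i,1},\dots,a_{i,\ell}$, and a directed path $b_{i,1},\dots,b_{i,P\ell}$. Its remaining edges are

$$f_i\to f_{i+1},\quad f_i\to a_{i,1},\quad a_{i,j}\to b_{i,(j-1)P+1},\quad a_{i,\ell}\to z_i,\quad z_i\to z_{i+1}.$$

The predecessor of $f_1$ is the previous stage's $z_P$ or, in the first stage, the only input. The outputs are the sinks. Thus

$$W=MP\big((P+1)\ell+2\big)\le\tfrac54MP^2\ell.$$

(1) Place all vertices with index $i$ on node $i$. In each stage, fire the $f_i$ in order. Then let all nodes advance along their two paths, firing $P$ vertices of $b$ after each vertex of $a$. Finally fire the $z_i$ in order. Three cache words suffice, and each node makes at most five loads and stores per stage. The length is at most $M((P+1)\ell+2P)\le2W/P$.

(2) Give each node $M/P$ consecutive stages. First fire all the $f$, $a$ and $z$ vertices sequentially, storing them. Then let all nodes fire their $b$ vertices in parallel. There are $P-1$ remote gets, and the length is at most $MP(\ell+2)+MP\ell\le2W/P$.

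(3) Assign to each stage the steps after the one that fires the previous $z_P$, through the one that fires its own $z_P$. The first stage begins at step 1. No vertex of a stage is fired before its assigned steps. At least $M/2$ stages are assigned at most $2\tau/M\le5P^2\ell/(2\gamma)$ steps. Consider such a stage, and let its vertices be placed on $g$ nodes.

Suppose $g>\gamma/5$, so that $g\ge2$. The stage is connected, so its vertices incur at least $g-1\ge\gamma/10$ remote gets.

Suppose instead that $g\le\gamma/5$. When $z_P$ is fired, all $P\ell$ of the $a$ vertices have been fired, but at most $P^2\ell/2$ of the $b$ vertices have. Hence at most $P\ell/2+P\le5P\ell/8$ of the $a$ values have been used by their $b$ successors. The others are still needed. The caches of the $g$ nodes hold at most $gS\le P\ell/5$ values. So at least $(3/8-1/5)P\ell\ge P\ell/6$ of the $a$ values have been stored.

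One of the two cases occurs in at least $M/4$ stages, which proves the claim. ∎

**Corollary 2 (Gap under a deadline).** Let $P\ge10$ and $S\ge3$, and admit the games with speedup at least $P/2$. Over CDAGs that have such a game, the supremum of $C_\omega/(V^*+\omega H^*)$ lies between $\omega/480$ and $2\omega$.

*Proof.* Lemma 1 preserves the length of a game, which gives the upper bound. For the lower bound, take $\ell,M\ge\omega$ in Theorem 3. Then $V^*+\omega H^*\le6PM$ and $C_\omega\ge\omega PM/80$. ∎

## 4 Joint I/O Bounds for Conjugate Gradient

Let $A$ be an $N\times N$ matrix with $Z$ nonzeros, a nonzero diagonal and a connected graph. We consider $k$ independent solves with this matrix. Each takes an initial guess $x$ and residual $r$ as inputs, copies $r$ into $p$ by $N$ operations, and computes $\rho=\langle r,r\rangle$. It then repeats the following $T$ times:

```
v  ← A p
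α  ← ρ / ⟨p, v⟩
x  ← x + α p
r  ← r − α v
ρ' ← ⟨r, r⟩
p  ← r + (ρ'/ρ) p
ρ  ← ρ'
```

The final $x$ and $p$ are the outputs. A *job* is one iteration of one solve, and its *products* are the $Z$ operations $A_{ij}p(j)$. The matrix is *stored* if its nonzeros are $Z$ inputs shared by all solves. It is *embedded* if they are program constants, as in [1].

Every row sum and inner product is a binary tree of additions. **Our lower bounds hold for every choice of these trees. Our upper bounds choose the trees.**

### 4.1 Layouts

For a partition $\Pi$ of the nonzeros, let $\mathrm{rows}(E)$ and $\mathrm{cols}(E)$ count the rows and columns met by a part $E$. Define

$$\mathrm{vol}(\Pi)=\sum_{E\in\Pi}\big(\mathrm{rows}(E)+\mathrm{cols}(E)\big)-2N,\qquad \mu(\Pi)=\frac1Z\sum_{E\in\Pi}|E|^2 .$$

The first quantity is the usual communication volume of a sparse matrix-vector product [3]. The second is the expected size of the part containing a random nonzero.

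**Definition 2 (Layout).** A layout is a partition $\Pi$ of the nonzeros into at most $P$ parts, together with a refinement $\Pi'$ into *tiles* of at most $2S$ nonzeros.

Given a game and a job $J$, let $\Pi_J$ group the nonzeros by the node that fires their products. Let $\Pi'_J$ group them by segment.

**Lemma 3 (Volume).** $\sum_J\mathrm{vol}(\Pi_J)\le H$ and $\sum_J\mathrm{vol}(\Pi'_J)\le2V$.

*Proof.* Color each operation by its node for the first claim, and by its segment for the second. Consider the pairs $(u,c)$ such that the operation $u$ does not have color $c$ but has a successor of color $c$. By Lemmas 1 and 2, there are at most $H$ or $2V$ such pairs, respectively.

If column $j$ meets $m$ parts in a job, then $p(j)$ belongs to at least $m-1$ pairs. If row $i$ meets $m$ parts, then at least $m-1$ edges of its summation tree join different colors, and their tails give $m-1$ pairs. All these pairs are distinct. Summing $m-1$ over the rows and columns of a job gives its volume. ∎

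We also use the wavefront argument of [1], applied to each node. For a given job, let $X_q$ be the set of indices $i$ such that node $q$ fires $v(i)$.

**Lemma 4 (Wavefront).** In each job, node $q$ stores at least $|X_q|-S$ entries of $v$.

*Proof.* When $\alpha$ is fired, every entry of $v$ has been fired and is still needed to update $r$. An entry that is no longer in its producer's cache must have been stored. ∎

### 4.2 Lower Bound

A schedule may repartition the matrix in every job and let different solves advance at different rates. Nevertheless, a deadline forces many jobs to finish quickly. In such a job, a node can handle only as much of the matrix as passes through its cache in a short time.

**Theorem 4 (Joint lower bound).** Let $A$ be stored, and consider a game of length $\tau\le\sigma kZT/P$. There is a layout whose parts have at most $4\sigma kZ/P$ nonzeros and which satisfies

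$$\mathrm{vol}(\Pi)\le\frac{8H}{kT},\qquad \mathrm{vol}(\Pi')\le\frac{16V}{kT},\qquad \mu(\Pi)\le32\sigma\Big(S+\frac{V}{PT}\Big).$$

*Proof.* Every pair $(\Pi_J,\Pi'_J)$ is a layout, since the nonzeros in a tile are sources of one segment.

Within a solve, each product of a job depends, through $\alpha$, on all products of the preceding job. Thus the products of successive jobs occupy disjoint intervals of the game, and $\tau\ge T$. Put $w=\lceil\tau/T\rceil\le2\sigma kZ/P$, and cut the game into at most $T$ *windows* of at most $w$ steps.

Call a job *short* if its products lie in at most two windows. The interval of any other job contains at least two of the at most $T-1$ window boundaries. So at least half the jobs of each solve are short.

Let $a(q,t)$ be the number of distinct nonzeros that node $q$ has in its cache at some point of window $t$. This is at most $S$ plus the number of loads by $q$ in the window. Hence

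$$\sum_{q,t}a(q,t)\le V+PST.$$

Let $e(J,q,t)$ count the products of job $J$ fired by $q$ in window $t$. A job uses each nonzero once, so $e(J,q,t)\le a(q,t)$. A node fires at most once per step, so $\sum_Je(J,q,t)\le w$.

In a short job, the size of each part is a sum of at most two terms $e(J,q,t)$. Each part therefore has at most $2w$ nonzeros, and

$$\sum_{J\text{ short}}Z\mu(\Pi_J)\le2\sum_{q,t}\sum_Je(J,q,t)^2\le2w(V+PST).$$

Among the short jobs, each of $\mathrm{vol}(\Pi_J)$, $\mathrm{vol}(\Pi'_J)$ and $\mu(\Pi_J)$ exceeds four times its mean for at most a quarter of the jobs. Choose a short job for which none does. Since there are at least $kT/2$ short jobs, the last inequality and Lemma 3 give the stated bounds. ∎

The horizontal bound of [1, Theorem 7] depends on the size of main memory and vanishes when that memory is large. In Theorem 4, the role of the memory size is played by $S+V/(PT)$.

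### 4.3 Upper Bound

Call a game *static* if, in each solve, the products with a given nonzero are fired by the same node in every iteration. We attain the lower bound by replicating each part on a number of nodes roughly proportional to its size.

We need the rounding theorem of Lenstra, Shmoys and Tardos [4]. Suppose tasks of size at most $t$ can be divided fractionally among their eligible machines with load at most $L$ per machine. Then they can be assigned whole to eligible machines with load at most $L+t$.

**Theorem 5 (Realizing a layout).** Let $A$ be stored, $S\ge8$ and $kZ\ge P^2$. Let $(\Pi,\Pi')$ be a layout whose parts have at most $\lambda kZ/P$ nonzeros, where $\lambda\ge1$. There is a static game with

$$\tau=O(\lambda kZT/P),\qquad H=O\big(kT\,\mathrm{vol}(\Pi)\big),\qquad V=O\big(PT\mu(\Pi)+kT\,\mathrm{vol}(\Pi')+kNT\big).$$

The constants are absolute.

*Proof.* **Placement.** For each part $E$ and solve $s$, form a task $(E,s)$ of length $|E|$. Lay the tasks end to end on $[0,kZ)$, keeping those of one part consecutive. Divide this range into $P$ equal intervals, one per node, and give each task to the node in whose interval it starts.

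Each node receives total length at most $L=(1+\lambda)kZ/P$. Part $E$ is used by at most $P|E|/Z+2$ nodes. In each solve, the node that handles $A_{ii}$ owns entry $i$ of every vector. All solves advance together, phase by phase.

**Products.** Split each tile into $O(1)$ subtiles of at most $S/4$ nonzeros. In each iteration, a node loads each subtile of each of its parts once. For every solve assigned to it with that part, it loads the required entries of $p$, computes one partial sum per row, and stores these sums. This fits in $S/2+3\le S$ words.

Since $|\Pi|\le P$, the Cauchy–Schwarz inequality gives $Z\le P\mu(\Pi)$. The number of matrix loads per iteration is therefore at most

$$\sum_{E\in\Pi}|E|\big(P|E|/Z+2\big)=P\mu(\Pi)+2Z\le3P\mu(\Pi).$$

The other loads and stores of this phase number $O(\mathrm{vol}(\Pi')+N)$ per job. So do all the remaining operations, and we perform each of those by loading its operands and storing its result. This proves the bound on $V$.

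**Sums and length.** Each node first adds up its own contributions to a row sum or inner product. A sum with $m$ contributing nodes then needs $m-1\le P$ further additions. Dividing these equally among the contributors gives each node a load of at most $L$. By the rounding theorem, each sum can be completed by a single contributor, with load at most $L+P\le2L$ per node. The node that completes an inner product also performs the division that follows it. Every phase thus takes $O(L)$ steps, and an iteration has $O(1)$ phases.

**Remote gets.** A row or column that meets $m$ parts causes $O(m-1)$ remote gets per job, because its owner is one of the participating nodes. The scalars cause $O(|\Pi|-1)$ more. The incidence graph between the parts and the $2N$ rows and columns is connected and has $\mathrm{vol}(\Pi)+2N$ edges. Hence $|\Pi|-1\le\mathrm{vol}(\Pi)$, and the bound on $H$ follows. ∎

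**Corollary 3 (Static games are optimal).** Let $A$ be stored, with $S\ge8$, $kZ\ge P^2$ and $N\ge2PS$. For every game with length at most $\sigma kZT/P$ and costs $H,V$, there is a static game, possibly with other summation trees, with length $O(\sigma kZT/P)$ and costs $O(H)$ and $O(\sigma V)$.

*Proof.* Necessarily $\sigma\ge1$. Theorems 4 and 5 give the stated length and horizontal cost, with vertical cost $O(\sigma(V+PST)+kNT)$. By Lemma 4, $V\ge kT(N-PS)\ge kNT/2\ge PST$. ∎

## 5 Evaluation

Suppose a node can perform $\beta_V$ loads or stores, and $\beta_H$ remote gets, in the time of one operation. These are the machine balance parameters of [1]. An execution at a constant fraction of peak speed must satisfy

$$\tau=O(W/P),\qquad V=O(\beta_VW),\qquad H=O(\beta_HW)$$

simultaneously. We now derive the resulting conditions for two classes of matrices.

### 5.1 Conjugate Gradient on a Grid

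Let $A$ be the embedded $(2d+1)$-point stencil on a grid of $N=n^d$ points. Constants in this subsection may depend on $d$, and $W=\Theta(kNT)$.

#### 5.1.1 Lower bound

**Theorem 6 (Joint lower bound for grids).** If $N\ge4S$, then every game, of any length and on any number of nodes, satisfies

$$V+2d(2S)^{1/d}H\ge kNT/2 .$$

*Proof.* Fix a job $J$. Mark grid point $i$ if some remote get copies $p(i)$ or a non-root vertex of the summation tree of $v(i)$, whose leaves are the products. Let $H_J$ count the marked points, and let $V_J$ count the stores of entries of $v$. Then $\sum_JH_J\le H$ and $\sum_JV_J\le V$.

If neighboring points $i$ and $j$ are both unmarked, each of their two trees lies on a single node. Both trees use $p(j)$, so both lie on the node that fired $p(j)$. Every grid edge between different sets $X_q$ therefore has a marked endpoint. Writing $\partial X$ for the set of edges leaving $X$, we get $\sum_q|\partial X_q|\le4dH_J$.

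The edge-isoperimetric inequality of Bollobás and Leader [5] implies that $|\partial X|\ge|X|^{1-1/d}$ whenever $1\le|X|\le N/2$. So the sets $X_q$ of size at most $2S$ contain at most $4d(2S)^{1/d}H_J$ points in total. By Lemma 4, the larger sets contain at most $2V_J$ points. Thus

$$N\le2V_J+4d(2S)^{1/d}H_J .$$

Summing over the $kT$ jobs completes the proof. ∎

#### 5.1.2 Upper bound

**Theorem 7 (Two games for grids).** There are constants $S_d$ and $c_d>0$ with the following property. Let $S\ge S_d$, $4S\le N\le c_dPS$ and $T\ge S^{1/d}$, and let $P$ divide $k$. For one choice of summation trees, there are two perfectly load-balanced games:

1. one with $H=0$ and $V=O(kNT)$;
2. one with $H,V=O(kNT/S^{1/d})$.

If $\log P\le S$, both have length $O(W/P)$.

*Proof.* Divide the grid into $g=O(N/S)$ boxes of side at most $\lfloor(S/8)^{1/d}\rfloor$. For small enough $c_d$ we have $g\le P$. Sum each inner product first within the boxes, and then along a balanced tree on the boxes.

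In the first game, each node performs $k/P$ whole solves, using $O(1)$ loads and stores per operation.

In the second, box $j$ of solve $s$ goes to node $s+j\bmod P$. The scalar operations are placed on these nodes with the same cyclic shift, so the load is perfectly balanced. A node keeps its portions of $x,r,p,v$ in cache throughout a solve and updates them in place. This takes at most $S/2$ words plus $O(1)$ temporaries.

Exchanging the entries of $p$ on the faces of the boxes takes $O(gS^{1-1/d})$ transfers per iteration, and the scalars take $O(g)$. The initial loads and final stores cost $O(N)$ per solve, which is absorbed because $T\ge S^{1/d}$.

Among $P$ consecutive solves, each shares nodes with at most $2g-2$ others. They can therefore be run in $2g-1$ rounds of $O(T(S+\log P))$ steps each. This gives the bound on the length. ∎

#### 5.1.3 Analysis

For the load-balanced games on the CDAGs of Theorem 7, the two theorems and Lemma 1 give

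$$H^*=0,\qquad V^*=\Theta\big(W/S^{1/d}\big),\qquad C_\omega=\Theta\big(\min(\omega,S^{1/d})\,V^*\big).$$

Exact separate bounds ask only for $\beta_V=\Omega(S^{-1/d})$ and impose no condition on the network. Theorem 6 shows that a machine also needs

$$\beta_V+S^{1/d}\beta_H=\Omega(1).$$

Problems that exceed one cache but fit in the combined caches are realistic. The four vectors of the $1000^3$ grid considered in [1] occupy 32 GB in double precision. The caches of the BG/Q system listed there hold 64 GB together.

**Corollary 4 (Tightness of Corollary 1).** For all $P$ and $S$ above absolute constants, there is a CDAG for which, among load-balanced games,

$$C_\omega=\Omega\big(\min(\omega,S)\big)\,(V^*+\omega H^*)\quad\text{for all }\omega\ge1 .$$

Moreover, for an absolute constant $c>0$, every game with $H\le H^*+cV^*$ has $V=\Omega(SV^*)$.

*Proof.* Take $d=1$, $N=4S$, $k=P$ and $T\ge S$. Theorem 7 gives $H^*=0$ and $V^*=O(PT)$. Theorem 6 gives $V+4SH\ge2SPT$. Both claims follow. ∎

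### 5.2 Conjugate Gradient with a Dense Matrix

#### 5.2.1 Lower and upper bounds

**Theorem 8 (Dense matrices).** Let $A$ be stored, with $Z=N^2\ge8S$. Every game of length at most $\sigma kN^2T/P$ satisfies

$$(V+PST)(H+kNT)^2\ge\frac{Pk^2N^4T^3}{512\,\sigma},\qquad V\ge\frac{kN^2T}{16\sqrt{2S}} .$$

Conversely, let $S\ge8$ and $kN^2\ge P^2$, and let $g$ be a perfect square with $P/k\le g\le\min(P,N^2/S)$. Then some game of length $O(kN^2T/P)$ has

$$H=O\big((\sqrt g-1)\,kNT\big),\qquad V=O\Big(N^2T\Big(\frac Pg+\frac k{\sqrt S}\Big)\Big).$$

*Proof.* Take the layout given by Theorem 4. Every set $E$ of nonzeros has $\mathrm{rows}(E)+\mathrm{cols}(E)\ge2\sqrt{|E|}$. By Hölder's inequality,

$$N^2=\sum_{E\in\Pi}|E|\le\Big(\sum_{E\in\Pi}|E|^2\Big)^{1/3}\Big(\sum_{E\in\Pi}\sqrt{|E|}\Big)^{2/3}.$$

Hence $\mu(\Pi)\,(\mathrm{vol}(\Pi)+2N)^2\ge4N^4$. Substituting the bounds of Theorem 4 gives the first inequality.

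Tiles have at most $2S$ nonzeros, so

$$\mathrm{vol}(\Pi')\ge\frac{2N^2}{\sqrt{2S}}-2N\ge\frac{N^2}{\sqrt{2S}} .$$

This gives the second inequality.

For the converse, divide $A$ into a $\sqrt g\times\sqrt g$ array of nearly equal blocks. Divide each block into tiles of side $\lfloor\sqrt S\rfloor$, with smaller ones at its edges. Then $\mathrm{vol}(\Pi)=2N(\sqrt g-1)$ and $\mathrm{vol}(\Pi')=O(N^2/\sqrt S)$. Both $\mu(\Pi)$ and the largest part size are at most $4N^2/g\le4kZ/P$. Apply Theorem 5. ∎

#### 5.2.2 Analysis

Consider games with linear speedup, and let $g$ be as in Theorem 8 with $N^2/(gS)$ above a sufficiently large constant. For a horizontal budget of order $\sqrt g\,kNT$, the optimal vertical cost is

$$\Theta\Big(N^2T\Big(\frac Pg+\frac k{\sqrt S}\Big)\Big).$$

While the first term dominates, dividing the memory traffic by $f$ requires multiplying the network traffic by order $\sqrt f$. In terms of machine balance, running near peak speed requires

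$$\Big(\beta_V+\frac{PS}{kN^2}\Big)\Big(\beta_H+\frac1N\Big)^2=\Omega\Big(\frac{P}{kN^2}\Big).$$

For example, let $k=P\le\sqrt S$ be a perfect square and let $N^2\gg PS$. Giving each node its own solve uses no remote gets. However, any game with linear speedup and $H=O(kNT)$ has $\Omega(P)$ times the minimum vertical cost. This remains true if that game is given caches of size $PS$. The conflict here comes from sharing the matrix, so it persists for problems far larger than the combined caches.

## 6 Related Work

The segment argument is due to Hong and Kung [2]. The parallel game, the distinction between horizontal and vertical movement within it, and the wavefront argument for CG are from Elango et al. [1]. Later work automated and sharpened I/O lower bounds for a single memory boundary [6, 7, 8].

Irony, Toledo and Tiskin [9] proved trade-offs between memory *capacity* and communication for matrix multiplication. The row and column count in Theorem 8 is in that tradition, and its second inequality is the familiar matrix multiplication bound. Its first inequality involves memory *traffic* and holds with unbounded main memory.

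The closest incompatibility result known to us is that of Carson et al. [10]. For parallel classical matrix multiplication with data in nonvolatile memory, they show that the lower bounds on network traffic and on writes to that memory cannot both be attained. Our results count loads and stores alike, and determine the worst case over all CDAGs. Bilardi and Peserico [11] show that one sequential schedule need not be efficient on all memory hierarchies. In the positive direction, Valiant [12] gives algorithms for several standard problems that are optimal, up to constants, at all levels of a parallel hierarchy.

Papadimitriou and Ullman [13] established trade-offs between time and communication. Solomonik et al. [14] established trade-offs that also involve synchronization. Böhnlein, Papp and Yzelman [15] study a multiprocessor pebble game in which processors communicate through a shared slow memory, so network and memory transfers contribute to one cost.

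Two effects used in our examples are well known in practice: the gain from spreading a problem over many caches, and the choice between replicating and partitioning a matrix that is applied to many vectors. Pope et al. [16], for instance, analyze the latter for particular layouts in neural network inference. Our lower bounds apply to all schedules in the game that meet the stated deadline, where there is one. To our knowledge, the worst-case gaps and the characterization by layouts are new.

## 7 Conclusion

In the two-level parallel game without recomputation, exact separate bounds on horizontal and vertical data movement can underestimate the combined cost. For $P$ and $S$ above absolute constants, the worst-case factor is $\Theta(\min(\omega,S))$ under load balance and $\Theta(\omega)$ when speedup $P/2$ is required. Conjugate gradient already exhibits the first gap, so improving the analysis of this solver beyond the separate optima requires inequalities that involve both costs. We gave such inequalities and schedules that attain them in the stated ranges. Whether Theorem 1 extends to games with recomputation, bounded main memories or deeper cache hierarchies remains open.
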